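# Sharp inner tolerances for flexible GMRES with several right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study, in exact arithmetic, how accurately the inner systems of flexible GMRES (FGMRES) must be solved when $p$ right-hand sides share one orthonormal basis. We assume only that every relative inner residual is at most $\mu$. For $p=1$, Vuik gave a criterion that excludes breakdown, and Güttel and Nyman showed that the critical tolerance is $1/2$. We determine the exact worst-case residual of the usual block method for every $p$. Its critical tolerance is $(p^p/(p+1)^{p+1})^{1/2}$, which tends to zero. We then give a sequential choice of orthonormal directions, depending on $\mu$, that converges geometrically without breakdown whenever
$$\mu<\mu_p:=\sqrt{\sigma_p(1-\sigma_p)},\qquad \sigma_p:=\frac{1}{4\cos^2(\pi/(p+3))}.$$
Here $\mu_p>\sqrt3/4$ for all $p$. This threshold is optimal: for $\mu>\mu_p$, no method that builds its corrections from preconditioned orthonormal vectors has a dimension-independent residual bound tending to zero.

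**Keywords:** FGMRES, block methods, variable preconditioning, breakdown, inner tolerance.

**AMS(MOS) subject classification.** 65F10

## 1 Introduction

FGMRES [11] allows the preconditioner to be an inner iteration. Step $k$ computes an approximate solution $z_k$ of $Az=v_k$, where the vectors $v_k$ are orthonormal. If these solutions are too inaccurate, the outer iteration can stagnate or break down.

In [14, Lemma 3] Vuik proves that the next Hessenberg matrix is nonsingular if the earlier ones are and $\|Az_{k+1}-v_{k+1}\|_2<|c_k|$, where $c_k$ is the latest Givens cosine. The residual estimate behind this lemma is used for randomized inner solvers in [6].

In [4] Güttel and Nyman turn that estimate into an a priori result. If all inner residuals are at most $\mu\le1/2$, there is no serious breakdown and
$$\|r_k\|_2^2\le \frac{\mu^k}{U_k(1/(2\mu))}\,\|r_0\|_2^2, \tag{1.1}$$
where $U_k$ is the Chebyshev polynomial of the second kind. Both the bound and the value $1/2$ are sharp. In [5] they treat inner solves that approximate a reference preconditioner. All these results concern one right-hand side.

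For several right-hand sides one uses block FGMRES [2]. In [9] and [1] the unused basis vectors are rotated, and the next directions are selected by a singular value decomposition of the block residual. We are not aware of a sharp tolerance condition for any of these block methods.

In this paper we determine the critical tolerance for any number $p$ of right-hand sides, both for the usual directions and for the best possible orthonormal directions. Section 2 describes the method and extends Vuik's lemma. Section 3 gives the exact worst case of the usual method; for $p=1$ this is (1.1). Section 4 gives new directions for which $\mu\le\mu_p$ excludes breakdown and the relative residual after $k$ inner solves is at most $4(\mu/\mu_p)^{k/p-1}$. Section 5 shows that, in large dimensions, no choice of orthonormal directions has a larger threshold. The negative results are worst-case statements over all preconditioners that meet the tolerance.

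## 2 FGMRES with several right-hand sides

Let $A\in\mathbb R^{n\times n}$ be nonsingular and $B\in\mathbb R^{n\times p}$. We solve $AX=B$ and assume that $R_0=B-AX_0$ has rank $p$. Norms are Euclidean, $P$ is the orthogonal projector onto $\operatorname{range}R_0$, and $\mathcal U\ominus\mathcal W$ is the orthogonal complement of $\mathcal W$ in $\mathcal U$.

<u>Block FGMRES algorithm</u>

1. Start: set $\mathcal V_0=\mathcal C_0=\operatorname{range}R_0$ and $k=0$.
2. Iterate: while $\mathcal C_k\ne\{0\}$ do
   - $k=k+1$; select a unit vector $q_k\in\mathcal C_{k-1}$; $z_k=M_k(q_k)$;
   - $Q_k=[q_1,\dots,q_k]$, $Z_k=[z_1,\dots,z_k]$;
   - $\mathcal V_k=\mathcal V_{k-1}+\operatorname{span}\{Az_k\}$, $\mathcal C_k=\mathcal V_k\ominus\operatorname{range}Q_k$.
3. Form the approximation: $X_k=X_0+Z_kY_k$, where $Y_k$ minimizes the norm of each column of $R_k=B-AX_k$.

The operators $M_k$ may be nonlinear. Step $k$ *has tolerance* $\tau$ if $\|q_k-Az_k\|\le\tau$. Note that $\dim\mathcal C_k\le p$. For $p=1$ the algorithm is FGMRES.

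**Definition 1.** We put $H_k=Q_k^TAZ_k$, $\mathcal W_k=\operatorname{range}AZ_k$, $\mathcal N_k=\mathcal V_k\ominus\mathcal W_k$, and
$$\rho_k=\max_{c\ne0}\frac{\|R_kc\|}{\|R_0c\|}.$$
A *serious breakdown* occurs if $z_1,\dots,z_k$ are linearly dependent. If the algorithm stops, $\rho_k$ keeps its last value.

Thus $\rho_k$ bounds the relative residual of every linear combination of the $p$ systems. It is the norm of the product of the projector onto $\mathcal W_k^\perp$ with $P$. Transposing this product gives
$$\rho_k=\max\{\|Py\|:\ y\perp\mathcal W_k,\ \|y\|\le1\}, \tag{2.1}$$
and the maximum is attained in $\mathcal N_k$.

A nonsingular $H_k$ excludes serious breakdown. If in addition $\mathcal C_k=\{0\}$, then $\mathcal W_k=\mathcal V_k$ and $R_k=0$.

**Lemma 1.** The matrix $H_k$ is singular if and only if $\mathcal N_k\cap\operatorname{range}Q_k\neq\{0\}$. If it is nonsingular, then every $c\in\mathcal C_k$ is the orthogonal projection onto $\mathcal C_k$ of exactly one vector of $\mathcal N_k$, namely
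$$y_k(c)=c-Q_kH_k^{-T}(AZ_k)^Tc .$$
In that case $H_{k+1}$ is nonsingular whenever
$$\|q_{k+1}-Az_{k+1}\|<1/\|y_k(q_{k+1})\|, \tag{2.2}$$
and this radius cannot be enlarged.

*Proof.* A vector $c+Q_kd$ is orthogonal to $\mathcal W_k$ exactly when $H_k^Td=-(AZ_k)^Tc$. This proves the first two claims.

The vectors of $\operatorname{range}Q_{k+1}$ that are orthogonal to $\mathcal W_k$ are therefore the multiples of $y=y_k(q_{k+1})$. So $H_{k+1}$ is singular exactly when $Az_{k+1}\perp y$. Since $y^Tq_{k+1}=1$, the distance from $q_{k+1}$ to $y^\perp$ is $1/\|y\|$. □

We use the convention $y_0(c)=c$. For $p=1$, the space $\mathcal N_k$ is spanned by the unit vector $w_{k+1}=s_kw_k+c_kv_{k+1}$ of [14, Lemma 4]. The radius in (2.2) is then $|c_k|$, as in Vuik's criterion.

## 3 The worst case for the usual search directions

Apply Gram–Schmidt to the columns of $R_0$, followed by $Az_1,Az_2,\dots$, and omit dependent vectors. This produces $v_1,v_2,\dots$. The *usual directions* are $q_k=v_k$. This is block FGMRES with unpivoted QR factorizations, written one vector at a time as in [10].

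Let step $j$ have tolerance $\tau_j>0$. We need two solutions of the recurrence
$$G_j=G_{j-1}-\tau_j^2G_{j-p-1},\qquad j\ge1. \tag{3.1}$$
The solution $D$ starts with $D_j=1$ for $j\le0$. The solution $F$ starts with $F_0=1$ and $F_j=0$ for $j<0$. For a sequence $S_0,\dots,S_{k+p}$ we write
$$(\Delta S)_j=S_j-S_{j-1}-\tau_j^2S_{j+p},\qquad 1\le j\le k.$$
If $S_0=0$ and $S_j=c$ for $j>k$, summation by parts and (3.1) give
$$\sum_{j=1}^kG_{j-p-1}(\Delta S)_j=G_{k-p}S_k+(G_k-G_{k-p})c-\sum_{j=1}^p(G_{j-p}-G_{j-p-1})S_j. \tag{3.2}$$
The last sum is $0$ for $G=D$ and $S_p$ for $G=F$.

**Lemma 2.** Suppose that $D_1,\dots,D_{k-1}>0$. If $\Delta S\le0$, $S_0\le0$ and $S_j\le0$ for $j>k$, then $S_j\le0$ for all $j$.

*Proof.* Put $\hat S_j=\sum_{i=1}^j\tau_i^2\max(S_{i+p},0)$ for $0\le j\le k$, and $\hat S_j=0$ for $j>k$. Then $\hat S\ge\max(S,0)$, and hence $\Delta\hat S\le0$. Equation (3.2) with $G=D$ gives $D_{k-p}\hat S_k\le0$. Since $0=\hat S_0\le\dots\le\hat S_k$, we have $\hat S=0$. □

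**Theorem 1.** Consider the usual directions with tolerances $\tau_1,\dots,\tau_k$.

(a) If $D_1,\dots,D_k>0$, then every $H_j$ formed in the first $k$ steps is nonsingular, and
$$\rho_k^2\le F_k-\frac{F_{k-p}D_k}{D_{k-p}}. \tag{3.3}$$
If $n\ge k+p$, then for every $A$ and $R_0$ equality holds for some preconditioners with these tolerances.

(b) If $D_1,\dots,D_{k-1}>0\ge D_k$ and $n\ge k+p$, then for every $A$ and $R_0$ some preconditioners with these tolerances cause a serious breakdown in step $k$, with $R_k\ne0$.

*Proof.* By Lemma 2 the square linear system
$$\Delta S^*=0,\qquad S^*_0=0,\qquad S^*_j=1\quad(j>k)$$
has a unique solution, and $S^*\ge0$. Downward induction with $S_j^*\ge\tau_j^2S^*_{j+p}$ shows that $S_j^*>0$ for $j\ge1$. Hence $S^*_0<\dots<S^*_k$. Equation (3.2), with $G=D$ and then $G=F$, yields
$$S_k^*=1-D_k/D_{k-p},\qquad S^*_p=F_k-F_{k-p}D_k/D_{k-p}.$$

Suppose that $k$ steps are performed, and let $y\in\mathcal N_k$ be a unit vector. Put $S_j=\sum_{i\le j}(v_i^Ty)^2$, reading missing vectors $v_i$ as zero. We have
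$$v_j^Ty=(v_j-Az_j)^Ty,\qquad v_j-Az_j\in\operatorname{span}\{v_1,\dots,v_{j+p}\}.$$
The Cauchy–Schwarz inequality gives $\Delta S\le0$, so $S\le S^*$ by Lemma 2. If $D_k>0$, then $S_k<1$. Thus $y\notin\operatorname{range}Q_k$, and $H_k$ is nonsingular by Lemma 1. Moreover $\|Py\|^2=S_p\le S_p^*$, which is (3.3). The same argument applies to the earlier steps. In particular an earlier stop has zero residual.

For sharpness suppose that $D_k\ge0$. Extend $u_1=v_1,\dots,u_p=v_p$ to orthonormal vectors $u_1,\dots,u_{k+p}$, and define
$$\eta_i=\sqrt{S_i^*-S_{i-1}^*},\qquad y=\sum_{i=1}^{k+p}\eta_iu_i,\qquad Az_j=u_j-\frac{\eta_j}{S^*_{j+p}}\sum_{i=1}^{j+p}\eta_iu_i .$$
Since $\eta_1,\dots,\eta_k>0$, Gram–Schmidt produces $v_j=\pm u_j$ for $j\le k$. We change the sign of $z_j$ accordingly. The squared inner residual is $\eta_j^2/S^*_{j+p}=\tau_j^2$. The vector $y$ has norm one and is orthogonal to $\mathcal W_k$. So $\rho_k^2\ge S_p^*>0$, which completes (a).

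For (b), decrease $\tau_k$ until $D_k=0$. Then $\eta_i=0$ for $i>k$. The vectors $Az_1,\dots,Az_k$ now lie in $\operatorname{span}\{u_1,\dots,u_k\}\cap y^\perp$, which has dimension $k-1$. □

**Corollary 1.** Let all tolerances equal $\mu$, and put $\nu_p=(p^p/(p+1)^{p+1})^{1/2}$. With the usual directions, serious breakdown is excluded in all dimensions if and only if $\mu\le\nu_p$. In that case
$$\rho_k^2\le x^{k+1-p},$$
where $x$ is the smallest root of $x^p(1-x)=\mu^2$ in $(0,1)$. No smaller geometric rate holds uniformly in the dimension.

*Proof.* A root in $(0,1)$ exists exactly when $\mu\le\nu_p$. The ratios $d_j=D_j/D_{j-1}$ satisfy
$$d_j=1-\frac{\mu^2}{d_{j-1}\cdots d_{j-p}},\qquad d_j=1\quad (j\le0).$$
If a root $x$ exists, induction gives $d_j\ge x$, so all $D_j$ are positive. Conversely, if all $d_j$ are positive, they are nonincreasing by induction, and $d_{j-1}\cdots d_{j-p}>\mu^2$. Their limit is then a root. The first claim now follows from Theorem 1.

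The sequence $x^{k+1-j}$ solves $\Delta S=0$, so it dominates $S^*$ by Lemma 2. This gives the bound. If there is a second root $\bar x>x$, the same lemma gives $S_j^*\ge x^{k+p}(x^{-j}-\bar x^{-j})$. For a double root it gives $S^*_j\ge jx^{k+p-j}/(k+p)$. In both cases $(S_p^*)^{1/k}\to x$. □

**Remarks**

- For $p=1$ and constant tolerance, the right-hand side of (3.3) is $(D_{k-1}^2-D_{k-2}D_k)/D_{k-1}=\mu^{2k}/D_{k-1}$. This is (1.1).
- The positivity threshold of (3.1) is classical in the theory of delay difference equations [3]. The numbers $D_j$ are also values of the independence polynomial of the $p$-th power of a path. So the criterion of Theorem 1 is Shearer's condition [12] for that graph; compare [7].

## 4 Search directions with a tolerance bounded away from zero

Since $\nu_p<1/\sqrt{ep}$, every fixed tolerance becomes unsafe for the usual directions as $p$ grows. We now select $q_{k+1}$ so that this does not happen.

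Throughout this section $\sigma=\sigma_p\in(\frac14,\frac12]$ and $0<\mu\le\mu_p$. We write
$$t=\mu^2\le\sigma(1-\sigma),\qquad \theta=\sigma/t>1.$$

### 4.1 The selection rule

**Definition 2.** For nonsingular $H_k$ and $\omega>0$, the symmetric operator $T_k(\omega)$ on $\mathcal C_k$ is given by
$$c^TT_k(\omega)c=\|y_k(c)\|^2+\omega\|Py_k(c)\|^2 .$$
Put $\omega_0=\theta-1$. For $k\ge1$, let $\omega_k$ be the smallest $\omega\ge\omega_{k-1}$ with $\lambda_{\max}(T_k(\omega))\ge\theta$. The *eigenvector rule* takes for $q_{k+1}$ a unit eigenvector of $T_k(\omega_k)$ for its largest eigenvalue.

We have $T_k(\omega)\succeq I$ and $T_0(\omega_0)=\theta I$. Since $P$ is injective on $\mathcal N_k$, the number $\omega_k$ exists whenever $\mathcal C_k\neq\{0\}$.

The first term of $T_k$ favours the direction with the smallest radius in (2.2). The second favours directions that carry a large residual. Rotating the unused basis vectors according to the residual is an idea of [9] and [1]. The rule above differs in the first term and in the control of the weight $\omega$.

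To evaluate the rule, let $V_0$ and $C_k$ be orthonormal bases of $\mathcal V_0$ and $\mathcal C_k$. Put
$$\Gamma=C_k^TAZ_kH_k^{-1},\qquad \Xi=C_k^TV_0-\Gamma Q_k^TV_0 .$$
Then $T_k(\omega)$ has the matrix $I+\Gamma\Gamma^T+\omega\,\Xi\Xi^T$, of order at most $p$. Here $C_k\Xi$ is the block analogue, for initial residual $V_0$, of the flexible FOM residual of [14]. These matrices follow from the orthogonalization and rotation coefficients. The only extra operation on vectors of length $n$ is one Householder transformation of the columns of $C_k$.

### 4.2 Convergence

We list eigenvalues in decreasing order and append ones to obtain $p$ entries. For $p=1$ we also put $\lambda_2=\lambda_2'=1$.

**Lemma 3.** Let $H_k$ be nonsingular, and let $T_k(\omega)$ have eigenvalues $\lambda_i$ with $t\lambda_1<1$. Suppose that $q_{k+1}$ is an eigenvector for $\lambda_1$ and that step $k+1$ has tolerance $\mu$. Then $H_{k+1}$ is nonsingular. The eigenvalues $\lambda_i'$ of $T_{k+1}(\omega)$ and the number $m=\prod_{i=2}^p\lambda_i/\lambda_i'$ satisfy
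$$\lambda_2'\le\lambda_2,\qquad 1\le m\le\lambda_2,\qquad \lambda_1'\le\frac{m}{1-t\lambda_1}.$$
The last inequality is equivalent to
$$\det T_{k+1}(\omega)\le\frac{\det T_k(\omega)}{\lambda_1(1-t\lambda_1)}. \tag{4.1}$$

*Proof.* Write $q=q_{k+1}$. Since $\|y_k(q)\|^2\le\lambda_1<1/t$, Lemma 1 shows that $H_{k+1}$ is nonsingular. Put $T=T_k(\omega)$ and $T'=T_{k+1}(\omega)$.

Every $c'\in\mathcal C_{k+1}$ has the form $c'=c+f$ with $c\in\mathcal C_k\ominus\operatorname{span}\{q\}$ and $f\in\mathcal V_{k+1}\ominus\mathcal V_k$. Let $y'=y_{k+1}(c')$. The number $\xi=q^Ty'$ depends linearly on $c'$, say $\xi=g^Tc'$ with $g\in\mathcal C_{k+1}$. Since $f\perp\mathcal W_k$, we have $y'=y_k(c+\xi q)+f$. Using $Pf=0$ and $Tq=\lambda_1q$ we obtain
$$c'^TT'c'=c^TTc+\|f\|^2+\lambda_1\xi^2 .$$
So $T'=T^\circ+\lambda_1gg^T$, where $T^\circ$ has the padded eigenvalue list $\lambda_2,\dots,\lambda_p,1$. Interlacing gives $\lambda_i\ge\lambda_i'\ge\lambda_{i+1}$ for $2\le i\le p$, with $\lambda_{p+1}=1$. This proves the first two claims.

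Because $y'\perp Az_{k+1}$,
$$\xi^2=\big((q-Az_{k+1})^Ty'\big)^2\le t\|y'\|^2\le t\,c'^TT'c' .$$
Hence $g^TT'^{-1}g\le t$, and
$$\lambda_2\cdots\lambda_p=\det T^\circ=(1-\lambda_1g^TT'^{-1}g)\det T'\ge(1-t\lambda_1)\det T'. \qquad\square$$

A factor $m>1$ in the bound for the largest eigenvalue is thus paid for by a decrease of the other eigenvalues. To bound the accumulated effect, put $\vartheta=\pi/(p+3)$ and
$$\zeta_i=\sqrt\sigma\,\frac{\sin i\vartheta}{\sin(i+1)\vartheta},\qquad 1\le i\le p.$$
From $2\sqrt\sigma\cos\vartheta=1$ we get $1-\zeta_i=\sqrt\sigma\sin((i+2)\vartheta)/\sin((i+1)\vartheta)$. It follows that
$$\zeta_{i+1}=\frac{\sigma}{1-\zeta_i},\qquad \sigma=\zeta_1<\dots<\zeta_p=1-\sigma. \tag{4.2}$$

**Lemma 4.** Let $m_1,\dots,m_l\in[1,\theta]$ have product at most $\theta^{p-1}$. Put $u_0=\sigma$ and $u_j=tm_j/(1-u_{j-1})$. Then $0<u_j\le1-\sigma$ for all $j$.

*Proof.* Write $m_j=\theta^{\beta_j}$. The vector $\beta$ ranges over the polytope $\{\beta\in[0,1]^l:\sum\beta_j\le p-1\}$, whose vertices have entries $0$ and $1$.

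At a vertex with $i$ ones among its first $j$ entries we have $u_j\le\zeta_{i+1}$. Indeed, an entry one applies the map $u\mapsto\sigma/(1-u)$ of (4.2). An entry zero preserves a bound $u\le\zeta$ with $\zeta\in[\sigma,1-\sigma]$, because $t\le\zeta(1-\zeta)$.

Now suppose that $\log u_{j-1}$ is convex on the polytope and at most $\log(1-\sigma)$. This holds for $j=1$. The function $\psi(x)=-\log(1-e^x)$ is convex and increasing for $x<0$. Hence
$$\log u_j=\log t+\beta_j\log\theta+\psi(\log u_{j-1})$$
is convex. Its maximum is attained at a vertex, where $u_j\le\zeta_p=1-\sigma$. □

**Theorem 2.** Let $0<\mu\le\mu_p$. If the eigenvector rule is used and every step has tolerance $\mu$, then all $H_k$ are nonsingular and
$$\rho_k\le\frac1{\sigma_p}\left(\frac{\mu}{\mu_p}\right)^{k/p-1}\le4\left(\frac{\mu}{\mu_p}\right)^{k/p-1}.$$

*Proof.* A stop with nonsingular $H_k$ gives the exact solution, so we consider only indices with $\mathcal C_k\neq\{0\}$. Let $\Lambda_k=\lambda_{\max}(T_k(\omega_k))$. We prove by induction that $H_k$ is nonsingular and
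$$\sigma\le t\Lambda_k\le1-\sigma. \tag{4.3}$$
This holds for $k=0$. Suppose that it holds up to $k$. Then $H_{k+1}$ is nonsingular by Lemma 3.

Let $j\le k$ be the last index with $\Lambda_j=\theta$. By Definition 2, $\omega_j=\dots=\omega_k$. Apply Lemma 3 with this weight to steps $j+1,\dots,k+1$. At index $j$ all eigenvalues are at most $\theta$. The second eigenvalue does not increase, so each factor $m$ lies in $[1,\theta]$. The product of these factors telescopes, and it is at most $\theta^{p-1}$ because all eigenvalues are at least one. Lemma 4 gives $t\lambda_{\max}(T_{k+1}(\omega_k))\le1-\sigma$. Since $\Lambda_{k+1}=\max\{\theta,\lambda_{\max}(T_{k+1}(\omega_k))\}$, the induction is complete.

By (4.3), $\Lambda_k(1-t\Lambda_k)\ge\mu_p^2/\mu^2$. So by (4.1) each step at fixed weight multiplies the determinant by at most $(\mu/\mu_p)^2$. Raising the weight from $\omega$ to $\omega'$ multiplies it by at most $(\omega'/\omega)^p$, because $T_k(\omega')\preceq(\omega'/\omega)T_k(\omega)$. Therefore
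$$1\le\det T_k(\omega_k)\le\left(\frac{\theta\,\omega_k}{\theta-1}\right)^p\left(\frac\mu{\mu_p}\right)^{2k}.$$
Since $\theta/(\theta-1)=\sigma/(\sigma-t)\le1/\sigma$, we get $1/\omega_k\le\sigma^{-1}(\mu/\mu_p)^{2k/p}$.

For $y=y_k(c)$ we have $\omega_k\|Py\|^2\le\Lambda_k\|c\|^2\le\Lambda_k\|y\|^2$. With (2.1) and (4.3) this yields
$$\rho_k^2\le\frac{1-\sigma}{\sigma t}\left(\frac\mu{\mu_p}\right)^{2k/p}=\frac1{\sigma^2}\left(\frac\mu{\mu_p}\right)^{2k/p-2}. \qquad\square$$

| $p$ | 1 | 2 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| usual directions, $\nu_p$ | 0.500 | 0.385 | 0.325 | 0.187 | 0.061 | $0$ |
| eigenvector rule, $\mu_p$ | 0.500 | 0.486 | 0.471 | 0.441 | 0.433 | $\sqrt3/4$ |

Table 4.1: The critical inner tolerances.

## 5 No orthonormal directions allow a larger tolerance

In this section a *method with orthonormal directions* chooses orthonormal vectors $q_1,q_2,\dots$, receives $z_k=M_k(q_k)$, and takes the columns of $X_k-X_0$ from $\operatorname{range}Z_k$. The vector $q_k$ may depend in any way on $A$, $R_0$ and $z_1,\dots,z_{k-1}$. It need not belong to $\mathcal C_{k-1}$.

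**Theorem 3.** Let $\mu>\mu_p$, and let $\varepsilon_k>0$ tend to zero. There is an integer $K$, depending only on $p$, $\mu$ and $(\varepsilon_k)$, with the following property. For every $n\ge p+2K$, every nonsingular $A$, every $R_0$ of rank $p$ and every method with orthonormal directions, there are preconditioners with tolerance $\mu$ such that $\rho_k>\varepsilon_k$ for some $k\le K$.

We construct $z_k$ in response to $q_k$, in the manner of the resisting oracles of [8]. Section 5.1 describes the responses, and Section 5.2 combines them.

We may assume that the method minimizes the residual and does not stop before step $K$, since this can only decrease $\rho_k$. By decreasing $\mu$ we may also assume that $t=\mu^2<1$, and that $t<1/4$ if $p\ge2$.

### 5.1 Construction of the preconditioners

We maintain a subspace $\mathcal L_k\perp\mathcal W_k$, starting from $\mathcal L_0=\operatorname{range}R_0$. On it we consider
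$$\Phi(y)=\|y\|^2-\|Q_k^Ty\|^2,\qquad \ell(y)=q_{k+1}^Ty .$$
Bessel's inequality gives $\ell^2\le\Phi$. Let $b\le1$ be the squared norm of $\ell$ on $\mathcal L_k$. A superscript $+$ refers to the next step.

A *move* consists of a subspace $\mathcal L'\subset\mathcal L_k$ and a linear functional $\varphi$ on $\mathcal L'$ such that
$$\ell(y)^2\le t\big(\|y\|^2+\varphi(y)^2\big)\le\|y\|^2,\qquad y\in\mathcal L'. \tag{5.1}$$
To carry it out, choose a unit vector $f$ orthogonal to $\operatorname{range}R_0$, to $q_1,\dots,q_{k+1}$ and to all earlier vectors $f$. Put
$$y^+=y+\varphi(y)f,\qquad \mathcal L_{k+1}=\{y^+:y\in\mathcal L'\},\qquad Az_{k+1}=q_{k+1}-e,$$
where $e$ is the orthogonal projection of $q_{k+1}$ onto $\mathcal L_{k+1}$.

The first inequality in (5.1) says that $\|e\|\le\mu$. By construction $f$ is orthogonal to $\mathcal L_k$ and $\mathcal W_k$, so $\mathcal L_{k+1}\perp\mathcal W_{k+1}$. Furthermore
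$$Py^+=Py,\qquad \|y^+\|^2=\|y\|^2+\varphi(y)^2,\qquad \Phi^+(y^+)=\Phi(y)-\ell(y)^2+\varphi(y)^2. \tag{5.2}$$
Dimension $n\ge p+2K$ is sufficient for $K$ moves.

Two moves are used repeatedly.

- *Stretch.* Take $\mathcal L'=\mathcal L_k$. Put $\varphi=0$ if $b\le t$, and $\varphi=(1/t-1/b)^{1/2}\ell$ otherwise. Then (5.1) follows from $\ell(y)^2\le b\|y\|^2$.
- *Cut at $y_*$.* Here $y_*\in\mathcal L_k$ is a unit vector with $\ell(y_*)^2=t$. Take $\varphi=0$ and $\mathcal L'=\{y\in\mathcal L_k:\ell(y)=\ell(y_*)\,y_*^Ty\}$. This satisfies (5.1) and loses at most one dimension. It does not increase $\Phi$, it retains $y_*$, and it lowers $\Phi(y_*)$ by $t$.

Suppose, for a contradiction, that $\rho_k\le\varepsilon_k$ throughout the construction. If $y\in\mathcal L_k$ descends from $\hat y\in\mathcal L_j$, then (5.1), (5.2) and (2.1) give
$$\|\hat y\|\le t^{-j/2}\|Py\|\le t^{-j/2}\varepsilon_k\|y\|.$$
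So for each $j$ and $\eta>0$ there is an index $J(j,\eta)>j$, independent of the method and of $n$, such that
$$\|\hat y\|\le\eta\|y\|\qquad\text{for all }y\in\mathcal L_{J(j,\eta)}. \tag{5.3}$$
We say that a stage of the construction takes *bounded time* if its last index is bounded in terms of its first index, $p$, $\mu$ and $(\varepsilon_k)$.

### 5.2 Proof of Theorem 3

For $p=1$ only Stage 3 below is needed. For $p\ge2$, define $s\in(\sigma_p,\frac12)$ by $s(1-s)=t$. For a parameter $\gamma$, put
$$\kappa=1-\gamma,\qquad a_1=\kappa,\qquad a_{i+1}=\kappa(1-t/a_i).$$

First take $\gamma=s$. Then $u_i=t/a_i$ satisfies $u_1=s$ and $u_{i+1}=s/(1-u_i)$. If $a_1,\dots,a_p\ge s$, then $u_i\le1-s$ for $i\le p$. But comparison with (4.2) then gives $u_p>\zeta_p>1-s$. Hence $a_i<s$ for some $i\le p$.

We also have $t/s=1-s<3/4$. By continuity we can fix $\gamma<s$ and $i_*\le p$ such that
$$t/\gamma\le3/4,\qquad \gamma\kappa<t,\qquad a_1,\dots,a_{i_*-1}\ge\gamma>a_{i_*}. \tag{5.4}$$

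**Stage 1. In bounded time, stretches give $\Phi(y)\le\kappa\|y\|^2$ on the $p$-dimensional space $\mathcal L_k$.**

We construct positive semidefinite quadratic forms $E_k$ on $\mathcal L_k$ with
$$\Phi(y)\le(1-s)\|y\|^2+E_k(y),\qquad E_0(y)=s\|y\|^2 .$$
If $b\le t$, we leave $E$ unchanged and put $\iota=0$. Otherwise write $\ell(y)=\sqrt b\,u^Ty$ with a unit vector $u\in\mathcal L_k$. By (5.2), the stretch changes $\Phi(y)-(1-s)\|y\|^2$ by
$$s\varphi(y)^2-\ell(y)^2=\frac{s}{1-s}(b-1+s)(u^Ty)^2 .$$
So we may put
$$\iota=\frac s{1-s}\max(b-1+s,0),\qquad E^+(y^+)=E(y)+\iota\,(u^Ty)^2.$$
The stretch maps an orthonormal basis containing $u$ to an orthogonal basis. It multiplies $\|u\|^2$ by $b/t$ and leaves the other basis vectors unchanged. Hence
$$\operatorname{tr}E^+=\operatorname{tr}E-E(u)+\frac tb\big(E(u)+\iota\big).$$
If $\iota=0$, the trace does not increase. If $\iota>0$, then $t/b<s$, and $b\le\Phi(u)$ gives $E(u)\ge(1-s)\iota/s$. The trace then decreases by at least $(1-2s)\iota/s$. Thus $\operatorname{tr}E_k\le ps$, and the sum of all $\iota$ is at most $ps^2/(1-2s)$.

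Choose $\eta>0$ with $p\eta^2=(s-\gamma)/2$, and put $j_0=0$, $j_{l+1}=J(j_l,\eta)$. Among a bounded number of the intervals $(j_l,j_{l+1}]$ there is one on which $\sum\iota\le(s-\gamma)/2$. At its end, (5.3) gives
$$E_{j_{l+1}}(y)\le E_{j_l}(\hat y)+\Big(\sum\iota\Big)\|y\|^2\le(s-\gamma)\|y\|^2 .$$
This completes Stage 1.

**Stage 2. In bounded time we obtain a unit vector in $\mathcal L_k$ with $\Phi<\gamma$.**

Say that *level $i$* holds if

- $\dim\mathcal L_k\ge p+1-i$,
- $\Phi(y)\le\kappa\|y\|^2$ on $\mathcal L_k$, and
- some unit vector in $\mathcal L_k$ has $\Phi\le a_i$.

Stage 1 gives level 1. By (5.4) it suffices to show that from level $i<i_*$ we reach, in bounded time, either level $i+1$ or the required vector. At such a level $\dim\mathcal L_k\ge2$.

At level 1, use the stretch, which has $\varphi=0$, as long as $b\le t$. By (5.3) with $\eta=1/2$, the case $b>t$ occurs in bounded time. There is then a unit vector with $\ell^2=t$. A cut at this vector gives level 2, since $a_2=\kappa-t$.

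Now let $i\ge2$, so that $a_i\le\kappa-t$. The form $\kappa\|y\|^2-\Phi(y)$ is positive semidefinite. Its leading eigenvector gives a linear functional $\lambda$ on $\mathcal L_k$ with
$$\kappa\|y\|^2-\Phi(y)\ge\lambda(y)^2,\qquad g:=\|\lambda\|^2\ge\kappa-a_i\ge t. \tag{5.5}$$
We maintain (5.5) until the level ends. Put $a=\kappa-g\le a_i$. If $a<\gamma$, the unit vector that maximizes $\lambda$ is the required vector. So assume $a\ge\gamma$, and put $r=t/a\le3/4$.

After changing the sign of $\ell$ if necessary, there are orthonormal coordinates on $\mathcal L_k$ in which
$$\lambda(y)=\sqrt g\,y_1,\qquad \ell(y)=\alpha y_1+\beta y_2,\qquad \alpha,\beta\ge0 .$$
From $\ell^2\le\Phi$ we get $\alpha^2\le a$ and $\beta^2\le\kappa$. Consider the arc $y_1\ge\sqrt r$ of the unit circle in the $(y_1,y_2)$-plane.

*Case A: $\ell\ge\sqrt t$ somewhere on the arc.* At the endpoint $(\sqrt r,-\sqrt{1-r})$ we have $\ell\le\sqrt{ar}=\sqrt t$. So some $y_*$ on the arc has $\ell(y_*)=\sqrt t$. A cut at $y_*$ gives level $i+1$, because
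$$\Phi^+(y_*)\le\kappa-gr-t=\kappa(1-t/a)\le a_{i+1}.$$

*Case B: $\ell<\sqrt t$ on the whole arc.* We keep the whole space and take
$$\varphi(y)=\varphi_0y_2,\qquad \varphi_0=\beta\sqrt{\frac{g}{\gamma(g+\alpha^2)}}.$$
The second inequality in (5.1) holds because $1+\varphi_0^2\le1+\kappa/\gamma=1/\gamma\le1/t$. By Cauchy–Schwarz, the first holds if $\alpha^2+\beta^2/(1+\varphi_0^2)\le t$. This is clear if $\alpha^2+\beta^2\le t$. Otherwise, since $\alpha^2<t$, it is equivalent to
$$\frac1{t-\alpha^2}-\frac1{\beta^2}\le\frac g{\gamma(g+\alpha^2)}. \tag{5.6}$$

To prove (5.6), note that the unit vector in the direction $(\alpha,\beta)$ has $\ell>\sqrt t$ and so is not on the arc. Hence $\alpha\sqrt{1-r}<\beta\sqrt r$. The upper endpoint of the arc gives $\alpha\sqrt r+\beta\sqrt{1-r}<\sqrt t$. Together these inequalities show that
$$\alpha=x\sqrt{rt}\quad\text{with }0\le x<1,\qquad \beta^2<\frac{t(1-rx)^2}{1-r}.$$
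The left-hand side of (5.6) is therefore at most
$$\frac1t\left(\frac1{1-rx^2}-\frac{1-r}{(1-rx)^2}\right)=\frac{(1-x)^2}{a(1-rx^2)(1-rx)^2}.$$
Since $g\ge t$, the right-hand side is at least $1/(\gamma(1+rx^2))$. As $a\ge\gamma$, it remains to check that
$$(1-rx^2)(1-rx)^2-(1-x)^2(1+rx^2)\ge0 .$$
This expression is nonincreasing in $r$. For $r=3/4$ it equals
$$\frac x{64}\Big(1+(1-x)(75x^2-93x+31)\Big),$$
which is nonnegative because the quadratic has negative discriminant. So Case B defines a move.

This move preserves (5.5). Indeed, by (5.2),
$$\kappa\|y^+\|^2-\Phi^+(y^+)\ge\lambda(y)^2+\ell(y)^2-\gamma\varphi(y)^2=\lambda^+(y^+)^2,$$
where
$$\lambda^+(y^+)=c\,\lambda(y)+\sqrt{\gamma(c^2-1)}\,\varphi(y),\qquad c=\sqrt{1+\alpha^2/g}. \tag{5.7}$$
Evaluation at the first coordinate vector, where $\varphi=0$, shows that $g^+\ge c^2g$.

It remains to bound the duration of Case B. Suppose that it occurs in all steps $j+1,\dots,k$, and let $C$ be the product of the factors $c$. Since $\varphi(y)=f^Ty^+$ and the vectors $f$ are orthonormal, induction on (5.7) gives
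$$\lambda_k(y)=C\lambda_j(\hat y)+h^Ty,\qquad \|h\|^2=\gamma(C^2-1),$$
with $h$ in the span of these vectors $f$. Also $C^2t\le g_k\le\kappa$. For the unit vector $y\in\mathcal L_k$ that maximizes $\lambda_k$ we obtain
$$\|\hat y\|\ge\lambda_j(\hat y)\ge\frac{\sqrt{g_k}-\|h\|}{C}\ge\sqrt t-\sqrt{\gamma(1-t/\kappa)}=:\eta_0 .$$
The inequality $\gamma\kappa<t$ is equivalent to $\eta_0>0$. By (5.3), Case B cannot last until step $J(j,\eta_0/2)$. This completes Stage 2.

**Stage 3. One vector prevents convergence.**

For $p\ge2$, replace $\mathcal L_k$ by the span of the vector from Stage 2, and put $\delta=t-\gamma\kappa>0$. For $p=1$, start from $\mathcal L_0$ and put $\delta=t-1/4>0$. In both cases the ratio $a=\Phi(y)/\|y\|^2$ satisfies $t-a(1-a)\ge\delta$, and this remains true if $a$ decreases.

From now on use stretches. If $b\le t$, the vector is unchanged and $a$ does not increase. If $b>t$, then $b\le a$, and (5.2) gives
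$$a^+=1-t-\frac{(1-a)t}{b}\le1-\frac ta\le a-\delta .$$
Since $a\in[0,1]$, the second case occurs at most $1/\delta$ times. So during this stage $\|y\|^2$ grows by at most the factor $t^{-1/\delta}$. This contradicts (5.3) in bounded time.

There are at most $p$ levels and every stage takes bounded time. The contradiction is therefore reached by an index $K$ that depends only on $p$, $\mu$ and $(\varepsilon_k)$. □

**Remarks**

- The factor $\mu/\mu_p$ per $p$ inner solves in Theorem 2 is within $4/\sqrt3$ of the best possible. To see this, let $\mu<1$ and $n\ge p+2k$, and use only stretches. Each multiplies the Gram determinant of a basis of $\mathcal L$ by at most $1/t$. So some nonzero $y\in\mathcal L_k$ has $\|y\|^2\le t^{-k/p}\|Py\|^2$, and $\rho_k\ge\mu^{k/p}$.
- Orthogonality is essential in Theorem 3. GMRESR [13] preconditions the current residual and reduces it by at least the factor $\mu$, for any $\mu<1$. Its inner right-hand sides are in general not mutually orthogonal, and neither are those of $p$ separate FGMRES runs.

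## 6 Conclusions

We have extended the breakdown criterion of [14] and the sharp bound of [4] to any number of right-hand sides. For the usual block method the worst-case residual is (3.3), and the critical tolerance behaves like $1/\sqrt{ep}$.

Most of this loss is caused by the choice of directions. The eigenvector rule keeps one orthonormal basis and converges geometrically for all $\mu<\mu_p$, where $\mu_p>\sqrt3/4$. Above $\mu_p$, no method with orthonormal directions has a dimension-independent convergence guarantee.

The rule requires the inner solves to be performed one after another, and we have not studied it in finite precision. At the single value $\mu=\mu_p$ with $p\ge2$, Theorem 2 excludes breakdown but gives no decaying bound.
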